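# Uniform grids, Minkowski's theorem and lower bounds for norming meshes on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the cardinality $\mathcal O(N^{2d})$, $N=n/\sqrt\varepsilon$, of grid-based norming meshes of degree $n\ge2$ and constant $1+\varepsilon\le 2$ can be lowered on a convex body in $\mathbb R^d$, $d\ge2$, with $C^2$ boundary. If one node is chosen in each cell of a cubic grid, the best choice has exact order $\min\{N^{2d^2/(2d-1)},\,nN^d\}$, and the lower bound holds on every convex body. If the nodes are the points of $k\le d$ affine lattices, $\mathcal O(N^{d+\lceil d/k\rceil})$ nodes suffice. Order $N^{d+d/k}$ is necessary on positively curved bodies and, for fixed $\varepsilon$, on all convex bodies. These exponents agree when $k$ divides $d$, and for axis-parallel lattices the upper exponent is exact for every $k$.

**2020 AMS subject classification:** 41A17, 11H06, 52A27, 90C26.

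**Keywords:** norming mesh, polynomial optimization, uniform grid, geometry of numbers, convex bodies.

## 1 Introduction

The minimum of a polynomial can be estimated from its values on a fixed finite set, with an accuracy governed by a norming inequality. Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\mathbb P_n^d$ be the space of real polynomials of total degree at most $n$. For $0<\varepsilon\le1$, a finite set $X\subset K$ is called *$(n,\varepsilon)$-norming* if, in the sup-norm,

$$\|p\|_K\le(1+\varepsilon)\|p\|_X,\qquad\forall p\in\mathbb P_n^d. \tag{1}$$

Throughout we put $N=n/\sqrt\varepsilon$. By [15, Prop. 1], inequality (1) implies

$$\min_Xp-\min_Kp\le\varepsilon\Big(\max_Kp-\min_Kp\Big),\qquad\forall p\in\mathbb P_n^d. \tag{2}$$

The following elementary converse turns lower bounds for norming meshes into lower bounds for optimization on a mesh.

**Proposition 1.** *If (2) holds with $\varepsilon\le1/4$, then $X$ is $(n,4\varepsilon)$-norming.*

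**Proof.** Choose the sign of $p$ so that $\min_Kp=-\|p\|_K$. Then (2) gives $\|p\|_X\ge(1-2\varepsilon)\|p\|_K$, and $(1-2\varepsilon)(1+4\varepsilon)\ge1$. □

Piazzon and Vianello [15], refining a construction of Calvi and Levenberg [5], obtained (1) on any convex body with $\mathcal O(N^{2d})$ nodes, one in each cell of a uniform grid. On $C^2$ bodies they reached $\mathcal O(N^d)$ by abandoning the grid for a mesh graded towards the boundary. For fixed $\varepsilon$, graded meshes with $\mathcal O(n^d)$ nodes are now known on all convex bodies, by Kroó [12] in the plane and by Dai and Prymak [7] in general. We ask how much of this gain is available *without* abandoning uniform grids.

On an interval, order $n^2$ equispaced nodes are sufficient and necessary for a bounded norming constant [9, 6]; see [1] for other distributions. For a single lattice in $\mathbb R^d$, projection along a shortest dual vector then gives the lower bound $n^{2d}$. On smooth domains, the inverse Christoffel function, which governs uniform random sampling, has order $n^{d+1}$ [8]. We are not aware of sharp results for the following two families.

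- A *cell selection* of step $h\le\operatorname{diam}K$ consists of one node in $K\cap Q$ for each closed cube $Q$ meeting $K$ in a cubic grid of step $h$. These are the meshes of [15, Prop. 2], and their cardinality is of order $h^{-d}$. Let $S(K,n,\varepsilon)$ be the least cardinality of an $(n,\varepsilon)$-norming cell selection.
- A *grid* is a set $\Gamma=z+A\mathbb Z^d$ with $A$ invertible. It is *rectangular* if $A$ is diagonal. Let $G_k(K,n,\varepsilon)$ be the least cardinality of an $(n,\varepsilon)$-norming set $K\cap(\Gamma_1\cup\dots\cup\Gamma_k)$. The grids may depend on $K$, $n$ and $\varepsilon$.

Below, $c$ and $C$ denote positive constants depending only on $K$ and $k$, and $\asymp$ means equality up to such constants. In Sections 2 and 3 we prove that, for $C^2$ bodies and $n\ge2$,

$$S(K,n,\varepsilon)\asymp\min\left\{N^{\frac{2d^2}{2d-1}},\ nN^d\right\}. \tag{3}$$

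The lower bound holds on every convex body. In the plane, for fixed $\varepsilon$, moving the nodes inside their cells thus lowers $n^4$ to $n^{8/3}$, and no further.

In Sections 2–4 we prove that

$$c\,N^{d+\max\{1,\,d/k\}}\le G_k(K,n,\varepsilon)\le C\,N^{d+\lceil d/k\rceil}. \tag{4}$$

The upper bound holds on $C^2$ bodies. The lower bound holds on $C^2$ bodies of positive curvature and, with $n$ in place of $N$, on every convex body. Consequently, *on a $C^2$ convex body, for each $j=1,\dots,d$, exactly $\lceil d/j\rceil$ grids are needed to achieve cardinality $\mathcal O(N^{d+j})$, and no fixed number of grids gives an exponent below $d+1$.*

The exponents in (4) coincide if $k$ divides $d$ or $k\ge d$. For the other values of $k$ we close the gap only for rectangular grids, where the upper exponent is the true one.

Our test polynomials are of the standard fast decreasing type, cf. [11, 7]. Matching points to cells by Hall's theorem is familiar from the theory of uniformly spread sets [14]. Unions of grids have been used to hit thin convex sets in work on Danzer's problem and dense forests [3, 2]; in particular, Bambah and Woods [3] showed that a finite union of grids misses convex sets of arbitrarily large volume. Here the missed set must lie at the boundary of $K$ and have a prescribed size. We find it by applying Minkowski's theorem to the product of the dual lattices.

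## 2 General convex bodies

After a dilation we assume $\operatorname{diam}K=1/2$. Let $B$ be the closed Euclidean unit ball. For each unit vector $u$ fix a point $x_u\in K$ maximizing $\langle u,\cdot\rangle$, and put

$$t_u(x)=\langle u,x_u-x\rangle,\qquad q_u(x)=|x-x_u|^2+t_u(x).$$

Both functions map $K$ into $[0,1]$. We shall use the *caps* $K(u,\delta)=K\cap\{t_u\le\delta\}$ and the regions $R(u,\sigma)=K\cap\{q_u\le\sigma^2\}$.

Let $T_l$ be the Chebyshev polynomial, and let $F_l(t)=(1-T_l(1-2t))/(2l^2t)$, a polynomial of degree $l-1$. Since $F_l(\sin^2\phi)=\sin^2(l\phi)/(l\sin\phi)^2$,

$$0\le F_l(t)\le\min\{1,1/(l^2t)\}\ \text{ on }[0,1],\qquad F_l\ge4/\pi^2>1/3\ \text{ on }[0,l^{-2}]. \tag{5}$$

**Lemma 1.** *Let $X$ be $(n,\varepsilon)$-norming and $1\le r\le n$. If $q\in\mathbb P_r^d$ maps $K$ into $[0,1]$ and has a zero in $K$, then $\min_Xq\le2r^2/N^2$. In particular, $X$ meets every cap $K(u,2/N^2)$.*

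**Proof.** Let $\delta=\min_Xq$. Applying (1) to $1-q$ shows that $\delta<1$. With $l=\lfloor n/r\rfloor\ge n/(2r)$, the polynomial $T_l\big((1+\delta-2q)/(1-\delta)\big)$ has modulus at most 1 on $X$. At a zero of $q$ it is at least $T_l(1+2\delta)\ge1+2l^2\delta$. Hence $2l^2\delta\le\varepsilon$. □

**Proposition 2.** *For every convex body $K$ and $n\ge2$,*

$$S(K,n,\varepsilon)\ge c\min\{N^{2d^2/(2d-1)},\,nN^d\}.$$

**Proof.** Since $n\le N$, we may assume $N\ge300$. Let $X$ be a norming cell selection of step $h$. Fix $u$, and put

$$l=\left\lfloor\min\{(n+2)/4,\ N/300,\ h^{-1/2}\}\right\rfloor,\qquad\tau=1/(2l^2).$$

Then $l\ge1$, $l\ge c\min\{n,h^{-1/2}\}$ and $h\le2\tau$. We compare the number of nodes needed in a cap of depth $2\tau$ with the number of cubes available there.

The polynomial $\psi(t)=\frac{l^2}2\int_0^tF_l^2$ has degree $2l-1$. By (5), it is increasing, maps $[0,1]$ into $[0,1]$, and satisfies $\psi'\ge l^2/18$ on $[0,2\tau]$. Therefore

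$$|\psi(b)-\psi(a)|\ge\tfrac1{18}\min\{l^2|b-a|,\tfrac12\},\qquad a\in[0,\tau],\ b\in[0,1]. \tag{6}$$

For $x\in K(u,\tau)$, apply Lemma 1 to

$$q(y)=\tfrac12\big(\psi(t_u(y))-\psi(t_u(x))\big)^2+\tfrac12\psi(|y-x|^2),$$

whose degree is at most $4l-2\le n$. We obtain $y\in X$ with $2q(y)\le(8l/N)^2$. As $8l/N<1/36$, inequality (6) yields

$$|t_u(y)-t_u(x)|\le\frac{144}{lN}<\tau,\qquad|y-x|\le\frac{34}N.$$

For a given $y$, the points $x$ satisfying these inequalities fill a volume at most $C/(lN^d)$. Hence

$$\operatorname{card}\big(X\cap K(u,2\tau)\big)\ge c\,lN^d\operatorname{vol}K(u,\tau). \tag{7}$$

The cap $K(u,\tau)$ contains $x_u+\tau(K-x_u)$, and thus a ball of radius $c\tau$. By convexity, $K(u,2\tau)-x_u\subset2(K(u,\tau)-x_u)$. Since $h\le2\tau$, the set $K(u,2\tau)+\sqrt d\,hB$ lies in a translate of $C\cdot K(u,\tau)$. So at most $Ch^{-d}\operatorname{vol}K(u,\tau)$ cubes meet $K(u,2\tau)$. Comparison with (7) gives

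$$h^{-d}\ge c\,N^d\min\{n,h^{-1/2}\}.$$

Thus either $h^{-d}\ge c\,nN^d$ or $h^{-(d-1/2)}\ge cN^d$. Finally $\operatorname{card}X\ge(2h)^{-d}\operatorname{vol}K$, because a node belongs to at most $2^d$ cubes. □

**Remark 1.** The bound on $h$ uses only that each cube contributes boundedly many nodes. The same lower bound therefore holds for all quasi-uniform norming meshes, that is, those with mutual distances at least $c\,(\operatorname{card}X)^{-1/d}$.

We turn to unions of $k$ grids. From now on

$$s=\max\{1,d/k\}\ \text{ in general},\qquad s=\lceil d/k\rceil\ \text{ if all the grids are rectangular}.$$

The dual of $\Gamma=z+A\mathbb Z^d$ is the lattice $\Gamma^*=A^{-T}\mathbb Z^d$. For $v\in\Gamma^*$, the values of $\langle v,\cdot\rangle$ on $\Gamma$ differ by integers. We need two classical facts.

- *Minkowski's theorem.* An origin-symmetric convex body in $\mathbb R^D$ of volume at least $2^D\det L$ contains a nonzero point of the lattice $L$.
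- *The transference theorem* (see [4]). The covering radius of $\Gamma$, multiplied by the length of a shortest nonzero vector of $\Gamma^*$, is bounded in terms of $d$ only.

Let $K$ contain a ball of radius $2r$. If the nonzero vectors of $\Gamma^*$ are all longer than a suitable $a_0=a_0(K)$, the covering radius of $\Gamma$ is at most $r$. The Voronoi cells of the points of $\Gamma\cap K$, each of volume $1/\det\Gamma^*$, then cover the concentric ball of radius $r$. In this case

$$\det\Gamma^*\le C\operatorname{card}(\Gamma\cap K). \tag{8}$$

The next lemma finds a boundary region in which all $k$ grids degenerate at once.

**Lemma 2.** *There are $c_1,\sigma_0>0$, depending on $K$ and $k$, with the following property. Let $\lambda$ be a positive integer, $0<\sigma\le\sigma_0$, and $X=K\cap(\Gamma_1\cup\dots\cup\Gamma_k)$. If $\operatorname{card}X\le c_1\lambda^d\sigma^{-d-s}$, then for some $u$ the set $X\cap R(u,\sigma)$ is covered by $k\lambda$ hyperplanes.*

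**Proof.** Put $a=\lambda/(5\sigma)$ and $b=\lambda/(5\sigma^2)$. For small $\sigma_0$ we have $a_0\le a\le b$. It suffices to find a unit vector $u$ and nonzero vectors

$$v_i\in\Gamma_i^*\cap\big([-b,b]\,u+aB\big),\qquad i=1,\dots,k. \tag{9}$$

Indeed, on $R(u,\sigma)$ we then have $|\langle v_i,x-x_u\rangle|\le b\sigma^2+a\sigma<\lambda/2$. So $\langle v_i,\cdot\rangle$ takes at most $\lambda$ values on $\Gamma_i\cap R(u,\sigma)$.

If $\Gamma_i^*$ has a nonzero vector of length at most $a$, that vector satisfies (9) for every $u$. Let $\Gamma_1,\dots,\Gamma_m$ be the remaining grids; we may assume $m\ge1$. By (8),

$$\det\Gamma_i^*\le Cc_1\,a^d(b/a)^s,\qquad i\le m. \tag{10}$$

*General grids, $k\ge d$.* Here $s=1$. For any $u$, the convex body in (9) has volume at least $c\,a^{d-1}b$. For small $c_1$, Minkowski's theorem applies to each $\Gamma_i^*$ separately.

*General grids, $k<d$.* Consider the symmetric convex body

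$$W=\{(v_1,\dots,v_m)\in\mathbb R^{dm}:\ |v_1|\le b,\ \ |v_i-v_1|\le a/2\ \text{ for }2\le i\le m\}.$$

Its volume is at least $c\,a^{dm}(b/a)^d$. By (10) and $sm\le d$, the lattice $\Gamma_1^*\times\dots\times\Gamma_m^*$ has determinant at most $(Cc_1)^ma^{dm}(b/a)^d$. For small $c_1$ it therefore has a nonzero point $(v_1,\dots,v_m)$ in $W$.

These components are within distance $a$ of each other. If one vanished, all would have length at most $a$, and so all would vanish by the choice of $\Gamma_1,\dots,\Gamma_m$. Hence none vanishes, and (9) holds with $u=v_1/|v_1|$.

*Rectangular grids.* For $i\le m$ write $\Gamma_i^*=\alpha_{i1}\mathbb Z\times\dots\times\alpha_{id}\mathbb Z$, where every $\alpha_{ij}>a$. If $Cc_1\le1$, then (10) shows that for each $i$ at most $s-1$ of the $\alpha_{ij}$ exceed $b$. Since $k(s-1)<d$, some index $j$ has $\alpha_{ij}\le b$ for all $i\le m$. Take $u=e_j$ and $v_i=\alpha_{ij}e_j$. □

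A norming set cannot degenerate in this way.

**Lemma 3.** *Let $m,l$ be positive integers with $4ml\le n$. Let $X\subset K$ be finite, and suppose that $X\cap R(u,11/l)$ is covered by $m$ hyperplanes. Then some nonzero $p\in\mathbb P_n^d$ satisfies $\|p\|_K\ge3^m\|p\|_X$.*

**Proof.** Let $P$ be the product of $m$ affine functions defining the hyperplanes. The set $E=R(u,1/l)$ has interior points, so we can normalize $\|P\|_E=1$.

Let $x\in K$ with $q_u(x)=\tau/l^2$, $\tau\ge1$. Since $q_u$ is convex and vanishes at $x_u$, the segment from $x_u$ to $x_u+(x-x_u)/\tau$ lies in $E$. Chebyshev's growth inequality on this line gives $|P(x)|\le T_m(2\tau-1)\le(4\tau)^m$.

The polynomial $p=P\cdot F_l(q_u)^{2m}$ has degree at most $m+4m(l-1)\le n$. By (5), $\|p\|_K\ge\|p\|_E\ge9^{-m}$. At a point of $X$, either $P=0$ or $\tau>121$. In the latter case $|p|\le(4\tau)^m\tau^{-2m}\le27^{-m}$. □

The resulting bound allows the norming constant to grow with $n$.

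**Proposition 3.** *Let $K$ be any convex body and $X=K\cap(\Gamma_1\cup\dots\cup\Gamma_k)$. If $\|p\|_K\le e^\lambda\|p\|_X$ on $\mathbb P_n^d$, with $\lambda\ge1$, then*

$$\operatorname{card}X\ge c\,n^{d+s}\lambda^{-s}.$$

*In particular, $G_k(K,n,\varepsilon)\ge c\,n^{d+\max\{1,d/k\}}$.*

**Proof.** Rounding up, we may take $\lambda$ to be an integer. Put $m=k\lambda$ and $l=\lfloor n/(4m)\rfloor$. If $l<11/\sigma_0$, then $n\le C\lambda$, and the bound $\operatorname{card}X\ge\dim\mathbb P_n^d\ge n^d/d!$ suffices.

Otherwise take $\sigma=11/l$. Since $3^m>e^\lambda$, Lemma 3 excludes the conclusion of Lemma 2. Hence $\operatorname{card}X>c_1\lambda^d(l/11)^{d+s}$, which gives the claim. □

## 3 Smooth convex bodies

In this section $\partial K$ is of class $C^2$. By Blaschke's rolling theorem [13], there is $\rho>0$ such that every boundary point belongs to a closed ball of radius $\rho$ contained in $K$. By convexity, so does every point of $K$.

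Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, to prove (1) it suffices to find, for each $p\in\mathbb P_n^d$ with $\|p\|_K=p(x^*)=1$, a node $y$ with $p(y)\ge1-\varepsilon/2$.

We first show that the obstruction in Proposition 2 is the only one. A cube near the boundary may be crossed by many layers of a graded mesh, but each layer needs nodes in only a small fraction of the cubes it crosses. The cubes can therefore be shared out among the layers.

**Proposition 4.** *Let $K$ be a convex body with $C^2$ boundary. There is $c_0>0$ such that every cubic grid whose step $h\le\operatorname{diam}K$ satisfies*

$$(hN)^d\min\{n,h^{-1/2}\}\le c_0 \tag{11}$$

*admits an $(n,\varepsilon)$-norming cell selection. Consequently (3) holds for $n\ge2$.*

**Proof.** Assume $0\in\operatorname{int}K$, and put $\eta=\theta/N$. The small constant $\theta\le1$ is fixed in Step 1, and $c_0$ is chosen afterwards. By (11) we may assume $h\le\eta$.

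Let $w(r)=\sqrt{1-r+n^{-2}}$, and define $1=r_0>r_1>\cdots$ by $w(r_j)=1/n+j\eta$, keeping only the values $r_j\ge1/2$. The *layers* are the surfaces $\Sigma_j=r_j\partial K$. In each layer choose a maximal $3\eta$-separated set. For $z$ in this set, call $\Sigma_j\cap(z+\eta B)$ a *patch*.

The patches are pairwise disjoint, and each has area at least $c\eta^{d-1}$. Every point of a layer is within $4\eta$ of all points of some patch of that layer.

*Step 1: a cell selection meeting every patch is norming.* Let $\|p\|_K=p(x^*)=1$. The constants in this step do not depend on $\theta$.

If $x^*\in\frac12K$, then $\nabla p(x^*)=0$. By Bernstein's inequality, the second derivatives of $p$ are bounded by $Cn^2$ on $\frac34K$. So the node $y$ of a cube containing $x^*$ satisfies $p(y)\ge1-Cn^2\eta^2$.

Otherwise $x^*=r^*z^*$, with $z^*\in\partial K$ and $1/2<r^*\le1$. The polynomial $f(r)=p(rz^*)$ is bounded by 1 on $[0,1]$. Markov's inequality and Bernstein's inequality, each applied twice, give

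$$|f''(r)|\le C\min\{n^4,\ n^2/(1-r)\}\le Cn^2/w(r)^2,\qquad1/2\le r\le1.$$

Let $r_j$ be the smallest layer radius with $r_j\ge r^*$. Since $\eta\le1/n\le w(r_j)$,

$$r_j-r^*=w(r^*)^2-w(r_j)^2\le3\eta\,w(r_j).$$

Either $r^*=r_j=1$ or $f'(r^*)=0$. As $w$ is decreasing, in both cases $f(r_j)\ge1-Cn^2\eta^2$.

Now let $x$ maximize $p$ on $\Sigma_j$, so that $p(x)\ge f(r_j)$, and let $y\in\Sigma_j$ be a node with $|y-x|\le4\eta$. Using local graph coordinates, join $x$ to $y$ by a unit-speed $C^2$ curve $\gamma$ in $\Sigma_j$, of length at most $C\eta$ and with $|\gamma''|\le C$. Then $(p\circ\gamma)'(0)=0$, and

$$(p\circ\gamma)''=D^2p(\gamma',\gamma')+\langle\nabla p,\gamma''\rangle. \tag{12}$$

Markov's inequality gives $|\nabla p|\le Cn^2$ on $K$. Each unit tangent vector $e$ of $\Sigma_j$ is tangent, at the same point, to a circle of radius $\rho/2$ contained in $r_jK\subset K$. On this circle $p$ is a trigonometric polynomial of degree at most $n$, bounded by 1. Bernstein's inequality and formula (12), applied to the circle, give $|D^2p(e,e)|\le Cn^2$. Hence $|(p\circ\gamma)''|\le Cn^2$, and $p(y)\ge p(x)-Cn^2\eta^2$.

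In all cases some node satisfies $p(y)\ge1-Cn^2\eta^2=1-C\theta^2\varepsilon$. We fix $\theta$ so that $C\theta^2\le1/2$.

*Step 2: such a selection exists.* The Minkowski functional of $K$ is Lipschitz, so it varies by at most $Ch$ on a cube. Moreover $|w(r)-w(r')|\le\min\{|r-r'|^{1/2},\,n|r-r'|\}$. A cube $Q$ therefore meets at most

$$L=1+C\min\{h^{1/2},nh\}/\eta$$

layers. Each set $\Sigma_j\cap Q$ lies on the boundary of the convex set $r_jK\cap Q$, so its area is at most $2dh^{d-1}$, the area of $\partial Q$.

Comparing areas, any $m$ patches together meet at least $c\,m\,\eta^{d-1}/(Lh^{d-1})$ cubes. This number is at least $m$ when $c_0$ is small, because

$$L(h/\eta)^{d-1}\le C(hN)^{d-1}+C(hN)^d\min\{h^{-1/2},n\}\le C\big(c_0^{(d-1)/d}+c_0\big).$$

By Hall's marriage theorem [10], we can assign to each patch a cube that meets it, using no cube twice. In each assigned cube we choose the node on its patch. In the other cubes we choose it arbitrarily in $K$.

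Finally, $h=c\max\{N^{-2d/(2d-1)},(nN^d)^{-1/d}\}$ satisfies (11) for small $c$. Together with Proposition 2, this proves (3). □

For unions of grids the construction is explicit. Each grid is fine in one block of coordinates and coarse in the others.

**Proposition 5.** *Let $K$ be a convex body with $C^2$ boundary. Partition $\{1,\dots,d\}$ into at most $k$ blocks $I_i$ of size at most $\lceil d/k\rceil$, and put*

$$\Gamma_i=\{x:\ x_j\in\rho h^2\mathbb Z\ \text{ for }j\in I_i,\quad x_j\in\rho h\mathbb Z\ \text{ for }j\notin I_i\},\qquad h=c_d/N.$$

*If $c_d>0$ is small enough, depending only on $d$, then $K\cap\bigcup_i\Gamma_i$ is $(n,\varepsilon)$-norming and has at most $CN^{d+\lceil d/k\rceil}$ points.*

**Proof.** The count follows from $\operatorname{card}(K\cap\Gamma_i)\le Ch^{-d-|I_i|}$.

Let $\|p\|_K=p(x)=1$, and take a ball of radius $\rho$ in $K$ containing $x$. Translate and rescale so that this ball is $B$. The grids become translated rectangular grids with steps $h^2$ and $h$. Lift each $y\in B$ to the point $\hat y=(y,\sqrt{1-|y|^2})$ of the unit sphere in $\mathbb R^{d+1}$.

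Relabel the coordinates so that $|x_d|$ is the largest, and let $d\in I_i$. Writing $x=(x',x_d)$, we have $|x'|^2\le1-1/d$ and

$$\hat x=(x',\,r\cos\phi,\,r\sin\phi),\qquad r=\sqrt{1-|x'|^2}\ge d^{-1/2},\quad\phi\in[0,\pi].$$

Round $x'$ to the nearest vector $y'$ of first $d-1$ coordinates of a point of $\Gamma_i$. Replace $r$ by $r'=\sqrt{1-|y'|^2}$ and keep $\phi$. For small $h$, this moves the lifted point by at most $C_dh$, and $r'\ge h^2$.

Next choose $\phi'\in[0,\pi]$ so that $y=(y',r'\cos\phi')\in\Gamma_i$ and $r'|\cos\phi-\cos\phi'|\le h^2$. For angles in $[0,\pi]$ we have $1-\cos(\phi-\phi')\le|\cos\phi-\cos\phi'|$, so this second move has length at most $\sqrt2\,h$. Thus $y\in B\cap\Gamma_i$ and $|\hat x-\hat y|\le C_dh$.

Regard $p$ as a function on $\mathbb R^{d+1}$ independent of the last variable. On a great circle through $\hat x$ and $\hat y$ it is a trigonometric polynomial of degree at most $n$, bounded by 1 and maximal at $\hat x$. Bernstein's inequality for its second derivative gives $p(y)\ge1-C_dn^2h^2\ge1-\varepsilon/2$. □

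**Remark 2.** These grids depend on $K$ only through $\rho$. For $k=d$ they have optimal order among *all* node sets chosen without knowing the position of $K$.

Indeed, suppose that $Y$ is finite and $Y\cap(K+z)$ is $(n,\varepsilon)$-norming for $K+z$, for every $z\in B$. Let $u$ be the normal at a point where $K$ touches a circumscribed sphere. Then $D=K(u,2/N^2)$ has volume at most $CN^{-d-1}$. By Lemma 1 the sets $y-D$, $y\in Y$, cover $B$. Hence $\operatorname{card}Y\ge cN^{d+1}$.

**Remark 3.** Smoothness cannot simply be dropped: on a polytope, both $S$ and $G_k$ are at least $cn^{2d}$. To see this, let $n$ be large and let $u$ expose a vertex, so that $\operatorname{diam}R(u,\sigma)\le C\sigma^2$.

Lemma 3 with $m=2^d$ forces more than $2^d$ nodes into a set of diameter $C/n^2$, so a cell selection has $h\le C/n^2$. With $m=k$, it forces some $\Gamma_i^*$ to have no nonzero vector shorter than $cn^2$. Minkowski's theorem and (8) then give $\operatorname{card}(\Gamma_i\cap K)\ge cn^{2d}$.

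**Remark 4.** No choice of nodes in the cubes improves the *shape-independent* order $N^{2d}$ of [15, Prop. 3]. Consider $K_r=[-1,1]^d+rB$, with $r=A/N^2\le1$. By symmetry its Loewner ellipsoid is a ball, so the affine normalization of [15] leaves its shape unchanged.

By Lemma 1, a norming set meets all caps of depth $\delta=C_d/N^2$. If all coordinates of $u$ exceed $1/(2\sqrt d)$, the cap $K_r(u,\delta)$ lies within $C_d(\delta+\sqrt{r\delta})$ of $(1,\dots,1)+ru$. For large $A=A(d)$, there are thus more than $2^d$ disjoint such caps in a ball of radius $2r$. This forces $h\le4r$, and hence at least $c_dN^{2d}$ nodes.

## 4 Positively curved convex bodies

It remains to obtain the dependence on $\varepsilon$ in (4). Let $\partial K$ be of class $C^2$ with positive principal curvatures. The outer unit normal is then Lipschitz, and Blaschke's theorems [13] give $0<\rho\le\rho'$ such that

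$$x_u-\rho u+\rho B\ \subset\ K\ \subset\ x_u-\rho'u+\rho'B$$

for every $u$. The second inclusion says that

$$|y-x_u|^2\le2\rho'\,t_u(y),\qquad y\in K. \tag{13}$$

**Lemma 4.** *There is $\beta\in(0,1)$, depending only on $K$, such that for every $u$, every $0<\delta\le\rho$ and every hyperplane $H$, the set $K(u,2\delta)\setminus H$ contains a cap $K(u',2\beta\delta)$.*

**Proof.** Let $D=K(u,\delta)$. By the inner ball condition, $D$ contains $x_u$ and the $(d-1)$-dimensional disk of radius $\sqrt{\rho\delta}$ centered at $x_u-\delta u$ and orthogonal to $u$. Hence

$$D-D\supset c\,\Pi,\qquad\Pi=\{z:\ |z|\le\sqrt\delta,\ \ |\langle u,z\rangle|\le\delta\}.$$

Write $H=\{\ell=0\}$ with $\ell$ affine. The maximum $\mu>0$ of $|\ell|$ on $D$ is attained at an extreme point $x'$ of $D$. Since $d\ge2$, an interior point of $K$ is the midpoint of a segment in $K$ orthogonal to $u$, and cannot be extreme in $D$. So $x'\in\partial K$.

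Let $u'$ be the outer normal at $x'$. By (13), $|u-u'|\le C|x_u-x'|\le C\sqrt\delta$. For $y\in K(u',2\beta\delta)$, inequality (13) also gives $|y-x'|\le C\sqrt{\beta\delta}$, and therefore

$$|\langle u,y-x'\rangle|\le2\beta\delta+|u-u'|\,|y-x'|\le C\sqrt\beta\,\delta.$$

For small $\beta$ we conclude that $y-x'\in C\sqrt\beta\,\Pi\subset\frac13(D-D)$. It follows that $|\ell(y)|\ge\mu-2\mu/3>0$ and $t_u(y)\le\delta+\delta/3$. □

**Proposition 6.** *Let $K$ be a convex body with $C^2$ boundary and positive principal curvatures. Every $(n,\varepsilon)$-norming set $X=K\cap(\Gamma_1\cup\dots\cup\Gamma_k)$ satisfies*

$$\operatorname{card}X\ge c\,N^{d+s}.$$

*Hence $G_k(K,n,\varepsilon)\asymp N^{d+\lceil d/k\rceil}$ if $k$ divides $d$ or $k\ge d$. Among rectangular grids this order is exact for every $k$.*

**Proof.** Put $\delta=\beta^{-k}N^{-2}$ and $\sigma^2=(4\rho'+2)\delta$. We may assume that $N$ is large, so that $\delta\le\rho$ and $\sigma\le\sigma_0$. By (13), $K(u,2\delta)\subset R(u,\sigma)$ for every $u$.

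Suppose that $\operatorname{card}X\le c_1\sigma^{-d-s}$. By Lemma 2 with $\lambda=1$, the nodes in some cap $K(u,2\delta)$ lie on $k$ hyperplanes. Applying Lemma 4 once for each hyperplane, we find a cap of depth $2\beta^k\delta=2/N^2$ containing no node. This contradicts Lemma 1. The matching upper bounds come from Proposition 5, whose grids are rectangular. □

## 5 An example

We make Proposition 5 explicit on the unit disk, with the grids $h^2\mathbb Z\times h\mathbb Z$ and $h\mathbb Z\times h^2\mathbb Z$. For $h\le0.1$, the two moves in its proof cover spherical distances at most $h$ and $1.42h$. The Dubiner distance on the disk is bounded by the spherical distance of the lifted points. By [15, Prop. 4], the union is therefore $(n,\varepsilon)$-norming when

$$2.42\,nh\le\arccos\frac1{1+\varepsilon}.$$

It has about $2\pi/h^3$ nodes. For $n=4$ and $\varepsilon=10^{-2}$ this formula gives $2.0\cdot10^6$ nodes, against $1.6\cdot10^7$ for the grid of step $\varepsilon/((1+\varepsilon)\sqrt2\,n^2)$ prescribed in [15]. For $\varepsilon=10^{-4}$ the counts are $2.0\cdot10^9$ and $1.6\cdot10^{11}$. Graded meshes remain much smaller, but the two grids require only a membership test and the radius $\rho$.

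Table 1 collects the exponents in low dimension. Its one undetermined entry is the first case left open by (4).

*Table 1: Best exponent of $n$ in the cardinality, for fixed $\varepsilon$, on a convex body with $C^2$ boundary.*

| Nodes | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| one grid | 4 | 6 | 8 |
| two grids | 3 | in $[9/2,\,5]$ | 6 |
| any fixed number $k\ge d$ of grids | 3 | 4 | 5 |
| best cell selection | 8/3 | 18/5 | 32/7 |
| unrestricted [15] | 2 | 3 | 4 |
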